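\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\M}{\mathcal M}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Risk}{\mathcal R}
\newcommand{\W}{\mathsf W}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

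\title{How much can explicit penalties improve flow matching\\ with noisy observations?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constraint penalty can lower the Wasserstein risk of flow matching. We determine how far this improvement can go when observations in $\R^d$ are contaminated by Gaussian noise. Write $\ell_n=\log n/\log\log n$. Over connected constraint sets of diameter at least one, the largest factor by which a penalty can reduce the worst-case squared $2$-Wasserstein risk is of exact order $\ell_n^{2d-2}$. Such a gain cannot persist. On every compact constraint set, any logarithmic rate that is attainable with knowledge of the constraint is also attained by unpenalised flow matching. This common rate can be much faster than the classical deconvolution rate $\ell_n^{-2}$. We construct almost flat $C^\infty$ manifolds of dimension $m$ on which it is $\ell_n^{-2d/m}$, the fastest rate possible in dimension $m$. The construction is exact when $m$ divides $d$, and otherwise loses an arbitrarily small amount in the exponent.
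\end{abstract}

\section{Introduction}\label{sec:intro}

Scientific data often obey known equations, and they are often measured with error. Flow matching \citep{lipman} and diffusion models can be informed of the equations through a residual penalty in the training loss \citep{bastek,baldan}. For exact observations, \citet{kgl} prove that such a penalty can improve generation. In an affine model it trades variance for bias (their Theorem~4.3), and in a fixed-feature model every sufficiently small penalty is beneficial (their Theorem~5.4). They leave convergence rates open. In their discussion they expect faster rates at small sample sizes, and they ask whether a penalty can compensate for noise in the observations.

Noisy data are a natural test of the value of a penalty. Exact observations lie on the constraint set and therefore reveal it. Noisy observations do not, so the penalty appears to supply missing information. We ask: \emph{by how much, and for how long, can a constraint penalty reduce the risk of flow matching with noisy observations?}

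\paragraph{Problem formulation.}
Let $\M$ be a nonempty compact subset of $\I=[-1,1]^d$, and let $\nu$ be an unknown distribution on $\M$. We observe
\[
 \widetilde Y_i=Y_i+\varsigma\xi_i,\qquad Y_i\sim\nu,\quad \xi_i\sim N(0,I_d),\qquad i=1,\dots,n,
\]
where all $Y_i,\xi_i$ are independent and $\varsigma>0$ is fixed and known. As in equation~(1) of \citet{kgl}, we fit
\begin{equation}\label{eq:estimator}
 \widehat u_{n,\lambda}\in\argmin_{u\in\mathcal V}\{F_n(u)+\lambda J(u)\},\qquad
 J(u)=\E_{X\sim P^u}\bigl[d_\M(X)^2\bigr],\qquad\lambda\ge0 .
\end{equation}
Here $P^u$ is the distribution generated by $u$, and the residual $d_\M$ is the distance to $\M$. The loss $F_n$, which accounts for the noise, and the class $\mathcal V$ are defined in Section~\ref{sec:fm}. Neither depends on $\M$. We compare the two risks
\[
 \Risk_n(\lambda,\M)=\sup_{\nu\in\Pc(\M)}\E\,W_2^2\bigl(P^{\widehat u_{n,\lambda}},\nu\bigr),
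 \qquad
 \Risk_n^*(\M)=\inf_{\widehat P}\sup_{\nu\in\Pc(\M)}\E\,W_2^2\bigl(\widehat P,\nu\bigr).
\]
The infimum runs over all estimators, and these may use $\M$. Thus $\Risk_n^*(\M)$ is a lower bound for every residual, penalty weight, velocity-field class and training-time distribution. It also covers guidance and projection during sampling.

\paragraph{Our contributions.}
Throughout, $\ell_n=\log n/\log\log n$.
\begin{enumerate}
\item \textbf{The largest possible gain.} For every large $n$ there is an almost straight curve on which a fixed penalty lowers the risk from order $\ell_n^{-2}$ to order $\ell_n^{-2d}$ (Theorem~\ref{thm:gain}). Among connected constraint sets of diameter at least one, no method gains more (Corollary~\ref{cor:gain}).
\item \textbf{A lower bound for every constraint set.} We bound $\Risk_n(0,\M)$ in terms of the risks $\Risk_k^*(\M)$, $k\le n$, with a constant that does not depend on $\M$ (Theorem~\ref{thm:oracle}). Nothing is assumed about the geometry of $\M$ or about how $\nu$ is spread over it. Consequently, no penalty improves a logarithmic rate. On every set of positive dimension, the gain is bounded at most sample sizes (Corollary~\ref{cor:oracle}).
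\item \textbf{Smooth constraint sets with the fastest rate.} On an $m$-dimensional manifold the risk is at least of order $\ell_n^{-2d/m}$. We construct fixed $C^\infty$ manifolds that attain this rate when $m$ divides $d$, and that approach its exponent for every $m<d$ (Theorem~\ref{thm:smooth}). On real-analytic manifolds the exponent is always $2$.
\end{enumerate}

\paragraph{Related literature.}
The starting point of this work is \citet{kgl}. Biases caused by residual penalties are studied by \citet{bien}. \citet{daras} train diffusion models at noise levels above that of the observations, and our loss is the flow matching version of this idea. \citet{lu} connect such training to deconvolution.

For Gaussian deconvolution under moment conditions, the minimax squared $2$-Wasserstein risk is of order $1/\log n$ \citep{dedecker}. On an interval, the minimax $1$-Wasserstein risk is of order $\ell_n^{-1}$ \citep{wuyang}; see \citet{rigollet} for moment comparisons in higher-order Wasserstein distances. We take the reduction to moments and the use of Gauss quadrature in lower bounds from \citet{wuyang}. For unknown singular supports, \citet{genovese} and \citet{capitao} obtain logarithmic rates, none faster than $1/\log n$ in unsquared distance.

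Closest to our second result is the work on adaptation of the nonparametric maximum likelihood estimator. \citet{soloff} conjecture that it adapts to the target in Wasserstein distance and prove this for a point mass. \citet{zhang} treat finitely supported targets. For finite supports it is well known that positivity can replace regularisation, because a squared polynomial can be made to vanish on the support \citep{decastro,wuyang}. Theorem~\ref{thm:comparison} carries this principle over to arbitrary compact sets.

Our third result is related in spirit to the smooth non-pluripolar curve of \citet{diederich}, which shows that polynomials can perceive a smooth curve as a higher-dimensional set. Our construction uses the graph transform from invariant manifold theory \citep{hps}. We are not aware of an earlier construction with the exponent $d/m$ in fixed dimension.

\paragraph{Outline.}
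Section~\ref{sec:fm} defines the estimator and reduces its analysis to moments. Section~\ref{sec:gain} determines the largest gain, and Section~\ref{sec:oracle} shows that gains do not persist. Section~\ref{sec:smooth} treats smooth constraint sets, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the appendix.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\Pc(\M)$ for the probability measures on $\M$, and $\varphi_s$ for the density of $N(0,s^2I_d)$. The Chebyshev polynomials are given by $T_j(\cos\theta)=\cos j\theta$. For a polynomial $p=\sum_\alpha c_\alpha x^\alpha$ we set $\|p\|_1=\sum_\alpha|c_\alpha|$. This norm is submultiplicative and dominates $\sup_\I|p|$, and $\|T_j\|_1\le3^j$. Moments are compared through
\[
 \Delta_K(Q,\nu)=\max_{|\alpha|\le K}\Bigl|\int x^\alpha\dd(Q-\nu)\Bigr|,
\]
where $|\alpha|$ is the total degree. Positive constants $c,C$ may change from line to line. They depend on $d$, $\varsigma$ and the fixed parameters of the statement at hand, and on $\M$ only where we say so.

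\section{Penalised flow matching with noisy observations}\label{sec:fm}

\paragraph{Velocity-field class.}
Let $Z\sim N(0,I_d)$ and $\sigma_t=1-(1-\sigma_{\min})t$. We assume throughout that $n\ge2$ and $0<\sigma_{\min}\le n^{-1/2}$. For $Y\sim Q\in\Pc(\I)$ independent of $Z$, put $\mu_t^Q=\Law(tY+\sigma_tZ)$ and
\[
 v_t^Q(x)=\frac{\sigma_t'}{\sigma_t}x+\frac1{\sigma_t}\E[Y\mid tY+\sigma_tZ=x],
 \qquad \mathcal V=\{v^Q:Q\in\Pc(\I)\}.
\]
Point masses $Q$ give fields of the affine form studied in Section~4 of \citet{kgl}. The Jacobian of the conditional mean is $t\sigma_t^{-2}$ times the conditional covariance. Hence $v_t^Q$ is Lipschitz with constant at most $\sigma_t^{-1}+d\sigma_t^{-3}$. Its flow carries $N(0,I_d)$ to $\mu_t^Q$ \citep[Theorem~1]{lipman}, so that
\begin{equation}\label{eq:generated}
 P^{v^Q}=Q*N(0,\sigma_{\min}^2I_d),\qquad W_2^2(P^{v^Q},Q)\le d/n .
\end{equation}

\paragraph{Training objective.}
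Let $t_0=1/(2+2\varsigma)$, and let $\eta$ be the uniform distribution on $[0,t_0]$. On this interval $s_t=(\sigma_t^2-t^2\varsigma^2)^{1/2}$ lies in $[1/2,1]$. Define
\[
 F_n(u)=\frac1n\sum_{i=1}^n\int\E_Z\bigl|u_t(t\widetilde Y_i+s_tZ)-(\widetilde Y_i+s_t'Z)\bigr|^2\dd\eta(t).
\]
The regression function of this loss is the velocity field of the clean target. Indeed, the Gaussian vector $t\varsigma\xi_i+s_tZ$ has covariance $\sigma_t^2I_d$, and its cross-covariance with $\varsigma\xi_i+s_t'Z$ is $\sigma_t\sigma_t'I_d$. Therefore $X_t=t\widetilde Y_i+s_tZ$ has law $\mu_t^\nu$, and
\begin{equation}\label{eq:regression}
 \E[\widetilde Y_i+s_t'Z\mid X_t]=\E\Bigl[Y_i+\frac{\sigma_t'}{\sigma_t}(X_t-tY_i)\Bigm|X_t\Bigr]=v_t^\nu(X_t).
\end{equation}
The objective in \eqref{eq:estimator} is continuous in $Q$ on the compact space $\Pc(\I)$, so it has a measurable minimiser. We fix one and write $\widehat u_{n,\lambda}=v^{\widehat Q_{n,\lambda}}$. For $\lambda=0$ the choice is made without reference to $\M$.

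\paragraph{Reduction to moments.}
The next two results show that the estimator learns the moments up to degree about $\ell_n$, and that no estimator learns much more.

\begin{proposition}\label{prop:moments}
Fix $\lambda\ge0$. For all $\nu\in\Pc(\M)$ and $K\ge1$,
\[
 \E\,\Delta_K(\widehat Q_{n,\lambda},\nu)\le(CK)^{K/2}n^{-1/2}.
\]
If $\lambda>0$, then also $\E\int d_\M^2\dd\widehat Q_{n,\lambda}\le C/n$.
\end{proposition}

\begin{lemma}\label{lem:twopoint}
There is $c>0$ with the following property. If $\nu_0,\nu_1\in\Pc(\I)$ satisfy $\Delta_K(\nu_0,\nu_1)\le K^{-K}$ and $n\le(cK)^K$, then every estimator satisfies
\[
 \max_{i\in\{0,1\}}\E_{\nu_i}W_2^2(\widehat P,\nu_i)\ge W_2^2(\nu_0,\nu_1)/16 .
\]
\end{lemma}

What remains is to find out how well moments determine a distribution on $\M$, with and without knowledge of $\M$.

\begin{definition}
For an integer $K\ge1$, the constrained and the unconstrained modulus of $\M$ are
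\begin{align*}
 \omega_K&=\sup\{W_2(Q,\nu):\nu\in\Pc(\M),\ Q\in\Pc(\M),\ \Delta_K(Q,\nu)\le K^{-K}\},\\
 \Omega_K&=\sup\{W_2(Q,\nu):\nu\in\Pc(\M),\ Q\in\Pc(\I),\ \Delta_K(Q,\nu)\le K^{-K}\}.
\end{align*}
\end{definition}

\begin{corollary}\label{cor:reduction}
There is $K_0=K_0(d,\varsigma)\ge3$ such that, for $K\ge K_0$,
\begin{align}
 \Risk_n^*(\M)&\ge\omega_K^2/16&&\text{if }n\le K^{K/2},\label{eq:lower}\\
 \Risk_n(0,\M)&\le2\Omega_K^2+10d\,n^{-1/4}&&\text{if }n\ge K^{8K}.\label{eq:upper}
\end{align}
\end{corollary}

Classical approximation and quadrature arguments now give three benchmarks.

\begin{proposition}\label{prop:benchmarks}
Let $n\ge16$.
\begin{enumerate}
\item[(i)] For every $\M$, $\Risk_n(0,\M)\le C\ell_n^{-2}$.
\item[(ii)] Let $A,\gamma>0$. If some $\mu\in\Pc(\M)$ gives mass at most $Ar^\gamma$ to every ball of every radius $r$, then $\Risk_n^*(\M)\ge c\,\ell_n^{-2d/\gamma}$.
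\item[(iii)] If $\M$ contains a nonconstant real-analytic arc, then $\Risk_n^*(\M)\ge c(\log n)^{-2}$, with $c$ depending on the arc.
\end{enumerate}
\end{proposition}

\section{The largest possible gain}\label{sec:gain}

On a curve, Proposition~\ref{prop:benchmarks} leaves room for a penalty to lower the risk from $\ell_n^{-2}$ to $\ell_n^{-2d}$. We show that all of this room can be used. Let $d\ge2$ and $\eps\in(0,1/2)$. For a large integer $K$, set $L=\lfloor\eps K/(20d^2)\rfloor$ and $\kappa=K^{-4d}$, and consider the two curves
\[
 \M_k=\bigl\{\bigl(x,\ \kappa T_k(x),\ \kappa T_{kL}(x),\ \dots,\ \kappa T_{kL^{d-2}}(x)\bigr):|x|\le1\bigr\},\qquad k\in\{K,K+1\}.
\]
Since $|T_j'|\le j^2$ and $|T_j''|\le j^4$ on $[-1,1]$, both converge in $C^2$ to a line segment as $K\to\infty$.

\begin{theorem}\label{thm:gain}
Fix $\lambda>0$ and $\eps\in(0,1/2)$. The following hold for all sufficiently large $K$.
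\begin{enumerate}
\item[(i)] If $n\ge K^{(1+\eps)K}$, then $\Risk_n(\lambda,\M_k)\le CK^{-2d}$ for both values of $k$.
\item[(ii)] If $n\le K^{(2-\eps)K}$, then every estimator $\widehat P$ that does not depend on $k$ satisfies
\[
 \max_{k\in\{K,K+1\}}\ \sup_{\nu\in\Pc(\M_k)}\E\,W_2^2(\widehat P,\nu)\ge2^{-10}K^{-2}.
\]
\end{enumerate}
\end{theorem}

Part (ii) applies to every method that is not told which of the two constraints holds. The gain is therefore not an artefact of a weak unpenalised estimator. Here the penalty is worth almost a squaring of the sample size. The reason is that $K$ moments determine the weights of $K$ known points, whereas $2K$ moments are needed when the points are unknown.

\begin{corollary}\label{cor:gain}
Let $d\ge2$ and fix $\lambda>0$. As $n\to\infty$,
\[
 \sup_\M\frac{\Risk_n(0,\M)}{\Risk_n(\lambda,\M)}\ \asymp\ \sup_\M\frac{\Risk_n(0,\M)}{\Risk_n^*(\M)}\ \asymp\ \Bigl(\frac{\log n}{\log\log n}\Bigr)^{2d-2},
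\]
where the suprema run over all compact connected $\M\subset\I$ of diameter at least one.
\end{corollary}

\section{A lower bound for arbitrary constraint sets}\label{sec:oracle}

The curves of Section~\ref{sec:gain} are tailored to the sample size. We now show that no single constraint set sustains such a gain.

\begin{theorem}\label{thm:oracle}
For every $a>0$ there is $C=C(a,d,\varsigma)$ such that, for every nonempty compact $\M\subset\I$ and every $n\ge2$,
\[
 (\log n)^a\,\Risk_n(0,\M)\le C\Bigl(1+\max_{2\le k\le n}(\log k)^a\,\Risk_k^*(\M)\Bigr).
\]
\end{theorem}

The unpenalised estimator does not depend on $\M$. The theorem may thus be applied to the support of $\nu$, which is the most informative constraint that the target satisfies. By Corollary~\ref{cor:gain}, the maximum cannot in general be replaced by its last term.

\begin{corollary}\label{cor:oracle}
Let $\M\subset\I$ be nonempty and compact.
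\begin{enumerate}
\item[(i)] Let $r_n=(\log n)^{-b}(\log\log n)^{b'}$ with $b>0$ and $b'\in\R$. If $\Risk_n^*(\M)=O(r_n)$, then $\Risk_n(0,\M)=O(r_n)$.
\item[(ii)] Suppose that $\M$ has Hausdorff dimension larger than $\gamma>0$, and let $\delta\in(0,1)$. There is $C=C(d,\varsigma,\gamma,\delta)$ such that $\mathcal G=\{n\ge2:\Risk_n(0,\M)>C\,\Risk_n^*(\M)\}$ satisfies
\[
 \limsup_{N\to\infty}\frac1{\log\log N}\sum_{n\in\mathcal G,\,n\le N}\frac1{n\log n}\le\delta .
\]
In particular, $\liminf_{n}\Risk_n(0,\M)/\Risk_n^*(\M)\le C$.
\end{enumerate}
\end{corollary}

Part (ii) measures sample sizes on the scale $\log\log n$, on which the window of Theorem~\ref{thm:gain} has bounded length. Both results rest on a deterministic comparison of the two moduli.

\begin{theorem}\label{thm:comparison}
For every $a>0$ there is $C=C(a,d)$ such that, for every nonempty compact $\M\subset\I$ and every $K\ge1$,
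\[
 K^a\,\Omega_K\le C\Bigl(1+\max_{1\le k\le K}k^a\omega_k\Bigr).
\]
\end{theorem}

Positivity acts here as an implicit penalty. If $\omega_k$ is small, duality provides polynomials that are localised on small pieces of $\M$. Their squares are nonnegative on all of $\R^d$. Any probability measure with the right moments must then put most of its mass near the same pieces, whether or not it was told about $\M$.

\section{Fast rates on smooth constraint sets}\label{sec:smooth}

By Proposition~\ref{prop:benchmarks}, the risk on a fixed real-analytic manifold is $(\log n)^{-2+o(1)}$, as it is on the whole cube. A smooth manifold is locally almost flat, so one might expect the same there. In fact, the lower bound $\ell_n^{-2d/m}$ can be attained by one manifold at all sample sizes.

\begin{theorem}\label{thm:smooth}
Let $1\le m<d$. In each of the following cases there is a $C^\infty$ map $G$ from a closed cube in $\R^m$ to $\R^{d-m}$ such that the assertion holds for the graph $\M\subset\I$ of $\kappa G$, for every $\kappa\in(0,1/2]$. The constants depend on $\M$.
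\begin{enumerate}
\item[(i)] If $m$ divides $d$, then
\[
 \Risk_n^*(\M)\ \asymp\ \Risk_n(0,\M)\ \asymp\ \Bigl(\frac{\log\log n}{\log n}\Bigr)^{2d/m}.
\]
\item[(ii)] If $m$ is arbitrary and $b<d/m$ is given, then $c\,\ell_n^{-2d/m}\le\Risk_n^*(\M)\le\Risk_n(0,\M)\le C\ell_n^{-2b}$ for $n\ge16$.
\end{enumerate}
\end{theorem}

For small $\kappa$ these manifolds are arbitrarily close to a flat cube in $C^\infty$. Curvature controls the geometric criteria in Section~3 of \citet{kgl}, but it does not predict the rate under noise.

For $m=1$ the construction is simple to describe. Given small numbers $\eps_l>0$, the curve consists of initial values $(z_0,\dots,z_{d-1})$ for which the recursion
\begin{equation}\label{eq:recursion}
 z_{l+d}=1+\frac{T_2(z_l)-z_{l+1}}{\eps_l},\qquad l\ge0,
\end{equation}
stays in $[-1,1]$. Boundedness forces $z_{l+1}\approx T_2(z_l)$, so the frequency of $z_l$ along the curve doubles at every step. Its degree as a polynomial in the initial values doubles only once every $d$ steps. Polynomials of degree $K$ therefore resolve the curve down to scale $K^{-d}$.

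\section{Discussion and limitations}\label{sec:discussion}

For Gaussian contamination, the expectation of \citet{kgl} that penalties pay off at small sample sizes holds in a precise sense. A penalty can make a resolution available before the data alone reveal it, and Corollary~\ref{cor:gain} gives the largest possible benefit. By Theorem~\ref{thm:oracle}, the unpenalised estimator catches up. The results have the following limitations.
\begin{itemize}
\item They concern a fixed, known, positive noise level in a fixed dimension. We make no claim about exact observations or functional data, and we do not track the dependence of the constants on $d$.
\item The risks are worst cases over all distributions on $\M$. Additional assumptions, such as a smooth density, may change the value of the constraint.
\item The upper bounds are for global minimisers over the class $\mathcal V$. They do not address optimisation, or the ability of a penalty to repair a poorly chosen architecture.
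\item The extremal sets are designed for the purpose. We do not know whether the rate $\ell_n^{-2d/m}$ can be attained exactly when $m$ does not divide $d$.
\end{itemize}

\appendix
\section{Proofs}

\subsection{Proofs of Section~\ref{sec:fm}}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
Write $\widehat Q=\widehat Q_{n,\lambda}$ and $g_t=v_t^{\widehat Q}-v_t^\nu$, so that $|g_t|\le4\sqrt d$ for $t\le t_0$. Let $\rho_t$ be the density of $\mu_t^\nu$, and put $F=\iint|g_t|^2\rho_t\dd x\dd\eta(t)$. Define
\[
 \rho_{t,i}(x)=\varphi_{s_t}(x-t\widetilde Y_i),\qquad
 e_{t,i}(x)=\rho_{t,i}(x)\Bigl(\widetilde Y_i+\frac{s_t'}{s_t}(x-t\widetilde Y_i)-v_t^\nu(x)\Bigr),
\]
and denote their averages over $i$ by $\bar\rho_t$ and $\bar e_t$. Then $\E\rho_{t,i}=\rho_t$, and $\E e_{t,i}=0$ by \eqref{eq:regression}. Expanding the square and using the Cauchy--Schwarz inequality gives
\[
 F_n(v^{\widehat Q})-F_n(v^\nu)=\iint\bigl(|g_t|^2\bar\rho_t-2\langle g_t,\bar e_t\rangle\bigr)\dd x\dd\eta(t)\ge F-C\sqrt F\,\chi,
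\]
where $\chi^2=\iint(|\bar\rho_t-\rho_t|^2+|\bar e_t|^2)\rho_t^{-1}\dd x\dd\eta(t)$.

We bound $\E\chi^2$ by the variance computation used for smoothed empirical measures \citep{goldfeld}. We have $|e_{t,1}(x)|\le C(1+|x|+|\widetilde Y_1|)\rho_{t,1}(x)$, and $\varphi_{s_t}^2$ is a multiple of $\varphi_{s_t/\sqrt2}$. Integrating over $\xi_1$, and using $|Y_1|\le\sqrt d$ and $s_t^2+2t^2\varsigma^2=2\sigma_t^2-s_t^2$, we find
\[
 \E\bigl[\rho_{t,1}(x)^2+|e_{t,1}(x)|^2\bigr]\le C\exp\Bigl(C|x|-\frac{|x|^2}{2\sigma_t^2-s_t^2}\Bigr),\qquad
 \rho_t(x)\ge c\exp\Bigl(-C|x|-\frac{|x|^2}{2\sigma_t^2}\Bigr).
\]
Since $1/2\le s_t\le\sigma_t\le1$, the ratio is at most $C\exp(C|x|-|x|^2/16)$. Hence $\E\chi^2\le C/n$.

By \eqref{eq:generated}, $J(v^\nu)\le d/n$. Minimality of $\widehat Q$ thus gives $F/2+\lambda J(v^{\widehat Q})\le C\chi^2+\lambda d/n$. In particular $\E F\le C/n$. The second assertion follows because $\int d_\M^2\dd\widehat Q\le2J(v^{\widehat Q})+2d/n$.

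For the first assertion, condition on the data. Start the flows of $v^\nu$ and $v^{\widehat Q}$ from the same $Z$, and let $X$ and $X'$ be their positions at time $t_0$. Both fields are $C$-Lipschitz on $[0,t_0]$, and the first flow has marginals $\mu_t^\nu$. Gr\"onwall's inequality therefore gives $\E|X-X'|^2\le CF$. Let $Z'$ be an independent standard Gaussian vector, and put $H=X+\mathrm i\sigma_{t_0}Z'$ and $H'=X'+\mathrm i\sigma_{t_0}Z'$. By rotation invariance, $\E(Z+\mathrm iZ')^\beta=0$ for $\beta\ne0$. Hence
\[
 \E H^\alpha=t_0^{|\alpha|}\int y^\alpha\dd\nu,\qquad \E H'^\alpha=t_0^{|\alpha|}\int y^\alpha\dd\widehat Q .
\]
For $|\alpha|\le K$ we have $|H^\alpha-H'^\alpha|\le K|X-X'|\max(1,|H|,|H'|)^K$, and $\E\max(1,|H|,|H'|)^{2K}\le(CK)^K$. The Cauchy--Schwarz inequality yields $\Delta_K(\widehat Q,\nu)\le(CK)^{K/2}\sqrt F$. Taking expectations over the data completes the proof.
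\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:twopoint}]
Let $f_i=\nu_i*\varphi_\varsigma$, and let $\bar y$ be the mean of $\nu_0$. Jensen's inequality gives $f_0\ge c\,\varphi_\varsigma(\cdot-\bar y)$. Moreover,
\[
 \int\frac{\varphi_\varsigma(x-y)\varphi_\varsigma(x-y')}{\varphi_\varsigma(x-\bar y)}\dd x=\exp\bigl(\langle y-\bar y,y'-\bar y\rangle/\varsigma^2\bigr).
\]
Expand the exponential and use $\|(y-\bar y)^\alpha\|_1\le2^{|\alpha|}$. With $b=4d/\varsigma^2$, this gives
\[
 \int\frac{(f_1-f_0)^2}{f_0}\le C\sum_\alpha\frac{\bigl(\int(y-\bar y)^\alpha\dd(\nu_1-\nu_0)\bigr)^2}{\alpha!\,\varsigma^{2|\alpha|}}
 \le C\Bigl(K^{-2K}e^b+4\sum_{j>K}\frac{b^j}{j!}\Bigr)\le\Bigl(\frac{C'}K\Bigr)^K.
\]
Take $c=1/(2C')$. The Kullback--Leibler divergence between the two sample distributions is then at most $1/2$. By Pinsker's inequality, so is their total variation distance. Hence, for some $i$, the event $W_2(\widehat P,\nu_i)\ge W_2(\nu_0,\nu_1)/2$ has probability at least $1/4$ under $\nu_i$.
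\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reduction}]
For large $K$ we have $K^{K/2}\le(cK)^K$, so Lemma~\ref{lem:twopoint} gives \eqref{eq:lower}. For large $K$ and $n\ge K^{8K}$, Proposition~\ref{prop:moments} and Markov's inequality give
\[
 \mathbb P\bigl(\Delta_K(\widehat Q_{n,0},\nu)>K^{-K}\bigr)\le K^{2K}n^{-1/2}\le n^{-1/4}.
\]
Outside this event $W_2(\widehat Q_{n,0},\nu)\le\Omega_K$, and always $W_2^2(\widehat Q_{n,0},\nu)\le4d$. Now \eqref{eq:upper} follows from \eqref{eq:generated}.
\end{proof}

We record a standard consequence of Jackson's construction.

\begin{lemma}\label{lem:jackson}
Let $Q,Q'\in\Pc([-1,1]^k)$ and $N\ge1$. If $|\int\prod_iT_{\beta_i}(x_i)\dd(Q-Q')|\le\delta$ for all $\beta\in\{0,\dots,N\}^k$, then $W_2^2(Q,Q')\le C_k(N^{-2}+N^k\delta)$.
\end{lemma}

\begin{proof}
There is a probability density on $[-\pi,\pi]$, the Jackson kernel, that is a trigonometric polynomial of degree at most $N$ and has second moment at most $CN^{-2}$ \citep[Chapter~7]{devore}. Let $\zeta$ have independent coordinates with this density. For $X\sim Q$, put $\Theta_i=\pm\arccos X_i$ with independent uniform signs. The vector $(\cos(\Theta_i+\zeta_i))_i$ is within $C/N$ of $X$ in $L^2$.

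The density of $\Theta+\zeta$ on the torus has frequencies in $\{-N,\dots,N\}^k$, and $\E e^{\mathrm i\langle\beta,\Theta\rangle}=\E\prod_iT_{|\beta_i|}(X_i)$. The densities obtained from $Q$ and $Q'$ therefore differ by at most $CN^k\delta$. A maximal coupling and the triangle inequality give the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:benchmarks}]
The smallest $K$ allowed in \eqref{eq:lower} and the largest $K$ allowed in \eqref{eq:upper} are both of order $\ell_n$. Also $\Risk_n(0,\M)\le10d$, which covers bounded $n$. It thus suffices to bound the moduli.

(i) Lemma~\ref{lem:jackson} with $k=d$, $N=\lfloor K/d\rfloor$ and $\delta=3^KK^{-K}$ gives $\Omega_K\le C/K$.

(ii) By Carath\'eodory's theorem, some $Q\in\Pc(\M)$ with at most $M=(K+1)^d$ atoms has $\Delta_K(Q,\mu)=0$. The balls of radius $r=(2AM)^{-1/\gamma}$ around the atoms have total $\mu$-mass at most $1/2$. Hence $\omega_K^2\ge r^2/2\ge cK^{-2d/\gamma}$.

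(iii) After restricting and rescaling the arc, we have a bi-Lipschitz map $g:[-1,1]\to\M$ that extends holomorphically to a neighbourhood of $\{|z|\le2\}$. For $|\alpha|\le K$, Cauchy's estimates show that $g^\alpha$ is within $C^K2^{-N}$ of its Taylor polynomial of degree $N$ on $[-1,1]$. This is at most $K^{-K}/2$ for some $N\le CK\log K$. The argument of (ii) in one dimension gives two measures on $[-1,1]$, at distance at least $c/N$, whose first $N$ moments agree. Their images under $g$ show that $\omega_K\ge c/(K\log K)$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:gain}}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
(i) On $\M_k$, put $y_1=x_1$ and $y_i=x_i/\kappa=T_{kL^{i-2}}(x_1)$ for $2\le i\le d$. We claim that, for $j\le kL^{i-1}$, the function $T_j(x_1)$ is a polynomial in $y_1,\dots,y_i$ with degree at most $k$ in $y_1$, degree at most $L$ in each other variable, and coefficient norm at most $3^{k+(i-1)L}$.

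This is clear for $i=1$. Suppose that it holds for $i-1$, that is, for all $j\le M=kL^{i-2}$. For $q\ge1$ and $qM<j\le(q+1)M$, we have
\[
 T_j=2y_iT_{j-M}-T_{|j-2M|},
\]
and both indices on the right are at most $qM$. Each increase of $q$ raises the degree in $y_i$ by at most one and multiplies the bound on the norm by three. After $L-1$ steps we obtain the claim for $i$.

Put $N=kL^{d-1}$, which is of order $K^d$, and $K_1=k+(d-1)L$. In the original coordinates, each $T_j(x_1)$ with $j\le N$ agrees on $\M_k$ with a polynomial of degree at most $K_1$ and norm at most $3^{K_1}K^{4d^2L}$.

Let $\widetilde Q$ be the image of $\widehat Q_{n,\lambda}$ under a Borel nearest-point map onto $\M_k$. By Proposition~\ref{prop:moments}, $\E W_2^2(\widetilde Q,\widehat Q_{n,\lambda})\le C/n$. Monomials of degree at most $K_1$ are $K_1$-Lipschitz on $\I$, so the same proposition gives $\E\Delta_{K_1}(\widetilde Q,\nu)\le(CK_1)^{K_1/2}n^{-1/2}$. Both $\widetilde Q$ and $\nu$ are supported on $\M_k$. Therefore, for large $K$,
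\[
 \E\max_{j\le N}\Bigl|\int T_j(x_1)\dd(\widetilde Q-\nu)\Bigr|\le C^KK^{4d^2L+K_1/2}K^{-(1+\eps)K/2}\le K^{-\eps K/5}.
\]
In the last step we used $4d^2L+K_1/2\le K/2+1+\eps K/4$. Apply Lemma~\ref{lem:jackson} to the first marginals. Since the parametrisation of $\M_k$ is $2$-Lipschitz, we get $\E W_2^2(\widetilde Q,\nu)\le C(N^{-2}+NK^{-\eps K/5})\le CK^{-2d}$. The triangle inequality and \eqref{eq:generated} prove (i).

(ii) Let $\nu_k$ be uniform on the $k$ points of $\M_k$ with $T_k(x_1)=0$. At these points $T_{kL^i}(x_1)=T_{L^i}(0)$. The coordinates $x_2,\dots,x_d$ are thus constant, with the same values for both $k$. By Gauss--Chebyshev quadrature, the first marginal of $\nu_k$ has the moments of the arcsine law up to degree $2k-1$. Hence $\Delta_{2K-1}(\nu_K,\nu_{K+1})=0$.

At a zero $x$ of $T_{K+1}$ we have $|T_K(x)|=\sqrt{1-x^2}$. Moreover, $|T_K'|\le2K$ on $[-3/4,3/4]$. Every zero of $T_{K+1}$ in $[-1/2,1/2]$ is therefore at distance at least $1/(4K)$ from all zeros of $T_K$. For large $K$, at least a quarter of the zeros of $T_{K+1}$ lie in this interval. Thus $W_2^2(\nu_K,\nu_{K+1})\ge1/(64K^2)$. Finally, $K^{(2-\eps)K}\le(c(2K-1))^{2K-1}$ for large $K$, so Lemma~\ref{lem:twopoint} applies.
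\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gain}]
The first supremum is at most the second. If $\M$ is connected and has diameter at least one, its projection onto some line contains an interval of length one. Lifting the uniform distribution on this interval by a Borel section gives a measure as in Proposition~\ref{prop:benchmarks}(ii), with $\gamma=1$ and $A=2$. Parts (i) and (ii) of that proposition bound the second supremum by $C\ell_n^{2d-2}$.

Conversely, let $K$ be the largest integer with $K^{5K/4}\le n$. For large $n$ we have $n\le K^{7K/4}$ and $K\asymp\ell_n$. Apply Theorem~\ref{thm:gain} with $\eps=1/4$. The unpenalised estimator is the same for both curves, so on one of them $\Risk_n(0,\M_k)/\Risk_n(\lambda,\M_k)\ge cK^{2d-2}$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:oracle}}

We need to compare measures of slightly different masses, and use a reservoir as in \citet{figalli}. Adjoin to $\I$ a point at distance $2\sqrt d$ from all others. Given finite measures $\mu,\mu'$ on $\I$, add mass at this point until both have the same total mass $M\ge\mu(\I)+\mu'(\I)$. Let $\W^2(\mu,\mu')$ be the optimal quadratic transport cost between the results. It does not depend on $M$, so $\W$ is a metric. It agrees with $W_2$ on $\Pc(\I)$, because a direct move is cheaper than a detour through the reservoir. Its square is positively homogeneous and subadditive in the pair $(\mu,\mu')$, and $\W^2(\mu,\mu')\le4d\,|\mu-\mu'|(\I)$.

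We shall also use the cancellation inequality
\begin{equation}\label{eq:cancel}
 W_2(Q,\nu)\le3\,\W(Q+\nu,2\nu),\qquad Q,\nu\in\Pc(\I).
\end{equation}
To prove it, let $Q_i=(1-2^{-i})Q+2^{-i}\nu$. We obtain $Q_{i+1}$ from $Q_i$ by replacing $2^{-i-1}\cdot2\nu$ with $2^{-i-1}(Q+\nu)$. Thus $W_2(Q_i,Q_{i+1})\le2^{-(i+1)/2}\,\W(Q+\nu,2\nu)$, and summing over $i\ge0$ gives \eqref{eq:cancel}.

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Put $B=B_K=2\sqrt d+\max_{k\le K}k^a\omega_k$. All constants in this proof depend only on $a$ and $d$.

\emph{Step 1: polynomial approximation on $\M$.}
Let $f:\R^d\to[0,1]$ be $H^{-1}$-Lipschitz, and let $k\ge1$. Let $p$ range over the polynomials of degree at most $k$ without constant term. Let $\mu$ range over the weak* compact convex set $\Pc(\M)-\Pc(\M)$. By the minimax theorem,
\[
 \min_p\max_\mu\Bigl\{\int(f-p)\dd\mu+k^{-k}\|p\|_1\Bigr\}
 =\max\Bigl\{\int f\dd\mu:\Bigl|\int x^\alpha\dd\mu\Bigr|\le k^{-k}\text{ for }|\alpha|\le k\Bigr\}\le\frac{\omega_k}H .
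\]
The last inequality uses $W_1\le W_2$. On the left, $\max_\mu\int(f-p)\dd\mu$ is the oscillation of $f-p$ on $\M$. Add a constant to the minimiser so that it agrees with $f$ at one point of $\M$. This gives a polynomial $p$ with
\begin{equation}\label{eq:duality}
 \deg p\le k,\qquad\sup_\M|f-p|\le\omega_k/H,\qquad\|p\|_1\le1+2k^k\omega_k/H .
\end{equation}

\emph{Step 2: localised polynomials.}
Let $N=2^{M+1}\le K$ with an integer $M\ge0$, and put $h=8B\,2^{-aM}$. For $0\le j\le M$, set $k_j=2^{M-j}$ and $H_j=2^{(a+1)j}h$. Then $\omega_{k_j}/H_j\le2^{-j-3}$. For $y\in\M$, let $p_{y,j}$ be the polynomial that \eqref{eq:duality} provides for $k=k_j$ and
\[
 f(x)=\min\bigl\{1,(2-|x-y|/H_j)_+\bigr\}.
\]
The product $q_y=\prod_{j=0}^Mp_{y,j}$ has degree less than $N$, and $\|q_y\|_1\le\prod_j2k_j^{k_j}\le N^N$. For $x\in\M$ it satisfies
\begin{align*}
 |q_y(x)|&\le\textstyle\prod_j(1+2^{-j-3})\le2&&\text{always},\\
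 q_y(x)&\ge\textstyle\prod_j(1-2^{-j-3})\ge3/4&&\text{if }|x-y|\le h,\\
 |q_y(x)|&\le2\textstyle\prod_{i\le j}2^{-i-3}\le2^{-j^2/2}&&\text{if }|x-y|\ge2H_j .
\end{align*}
The ratios $H_j/h$ grow only geometrically, and $2H_M$ exceeds the diameter of $\I$. Hence
\begin{equation}\label{eq:decay}
 |q_y(x)|\le C(1+|x-y|/h)^{-d-2},\qquad x\in\M .
\end{equation}

\emph{Step 3: an approximate partition of unity.}
Let $\mathcal Y$ be a maximal $h$-separated subset of $\M$. It has at most $CN^{ad}$ points. Put $S=\sum_{y\in\mathcal Y}q_y^2$. By \eqref{eq:decay} and a volume count, there is $C_1$ such that, on $\M$,
\[
 1/2\le S(x)\le C_1,\qquad\sum_{y\in\mathcal Y}q_y(x)^2|x-y|^2\le C_1h^2 .
\]
Define $\eps\in(0,1/2)$ by $6\sqrt{2\eps}=2^{-a-1}$. By the Weierstrass theorem, there is a fixed polynomial $g$ with $|sg(s)^2-1|\le\eps$ for $s\in[1/2,C_1]$. Set
\[
 U_y=q_y^2\,g(S)^2,\quad U=\sum_{y\in\mathcal Y}U_y,\quad V(x)=\sum_{y\in\mathcal Y}U_y(x)|x-y|^2,\quad
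 E_\pm=\eps+\frac{(U-1\pm\eps)^2}{4\eps}.
\]
On all of $\R^d$ we have $U_y\ge0$, $E_\pm\ge\eps$ and
\begin{equation}\label{eq:identity}
 1+E_+=U+E_- .
\end{equation}
On $\M$ we have $|U-1|\le\eps$, so that $E_\pm\le2\eps$, and $V\le3C_1h^2$. Finally, there is $C_2\ge1$ such that all these polynomials have degree at most $C_2N$, and the sum of their coefficient norms is at most $N^{C_2N}$.

\emph{Step 4: a recursion for $\Omega_K$.}
Let $K$ exceed a large constant, and choose the power of two $N$ with $K/(20C_2)<N\le K/(10C_2)$. Then $h\le CBK^{-a}$. Put $K'=\lceil K/2\rceil$ and $\delta=K^{-9K/10}$. Let $\nu\in\Pc(\M)$ and $Q\in\Pc(\I)$ satisfy $\Delta_K(Q,\nu)\le K^{-K}$. By Step~3, each of the quantities
\[
 \sum_{y\in\mathcal Y}\Bigl|\int U_y\dd(Q-\nu)\Bigr|,\qquad\Bigl|\int V\dd(Q-\nu)\Bigr|,\qquad\max_{|\alpha|\le K'}\Bigl|\int x^\alpha E_\pm\dd(Q-\nu)\Bigr|
\]
is at most $\delta$.

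Moving each measure $U_yQ$ to the point $y$ has total cost $\int V\dd Q\le3C_1h^2+\delta$. Doing the same for $\nu$ costs at most $3C_1h^2$. The two resulting measures on $\mathcal Y$ differ by at most $\delta$ in total variation. Thus
\begin{equation}\label{eq:Upart}
 \W(UQ,U\nu)\le C(h+\sqrt\delta).
\end{equation}

Next, normalise $E_\pm Q$ and $E_\pm\nu$ to probability measures. Their masses were at least $\eps$, so after normalisation their moments up to degree $K'$ differ by at most $2\delta/\eps\le(K')^{-K'}$. The second measure is supported on $\M$, so their distance is at most $\Omega_{K'}$. The mass of $E_\pm\nu$ is at most $2\eps$ and differs from that of $E_\pm Q$ by at most $\delta$. Hence
\begin{equation}\label{eq:Epart}
 \W(E_\pm Q,E_\pm\nu)\le\sqrt{2\eps}\,\Omega_{K'}+C\sqrt\delta .
\end{equation}

Since $(1-E_+)\nu$ is a positive measure, subadditivity, the triangle inequality and \eqref{eq:identity} give
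\begin{align*}
 \W(Q+\nu,2\nu)&\le\W(Q+E_+\nu,\ \nu+E_+\nu)\\
 &\le\W(E_+\nu,E_+Q)+\W\bigl((1+E_+)Q,\ (1+E_+)\nu\bigr)\\
 &\le\W(E_+\nu,E_+Q)+\W(UQ,U\nu)+\W(E_-Q,E_-\nu).
\end{align*}
Combine this with \eqref{eq:cancel}, \eqref{eq:Upart} and \eqref{eq:Epart}, and take the supremum over $Q$ and $\nu$. We obtain $\Omega_K\le2^{-a-1}\Omega_{K'}+CBK^{-a}$, and therefore
\[
 K^a\Omega_K\le\tfrac12(K')^a\,\Omega_{K'}+CB_K .
\]
For bounded $K$ the theorem follows from $\Omega_K\le2\sqrt d$. Since $B_K$ is nondecreasing, induction on $K$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $A$ denote the bracket on the right-hand side, and let $K$ be the largest integer with $K^{8K}\le n$. We may assume $K\ge K_0$, since otherwise $n$ is bounded. Then $K\log K\asymp\log n$.

For $K_0\le k\le K$, apply \eqref{eq:lower} with sample size $\lfloor k^{k/2}\rfloor\le n$. This gives $\omega_k^2\le CA(k\log k)^{-a}$. Since $(\log k)/k\ge(\log K)/K$, it follows that
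\[
 k^a\omega_k\le C\sqrt A\,(K/\log K)^{a/2}.
\]
After enlarging $C$, this also holds for $k<K_0$. Theorem~\ref{thm:comparison} now gives $\Omega_K^2\le CA(K\log K)^{-a}$, and \eqref{eq:upper} proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
For (i), apply Theorem~\ref{thm:oracle} with $a=b+1$. The sequence $(\log n)^ar_n$ eventually increases to infinity, so the bracket is $O((\log n)^ar_n)$.

For (ii), Frostman's lemma provides a measure as in Proposition~\ref{prop:benchmarks}(ii). Put $a=2d/(\gamma\delta)$ and $A_n=\max_{2\le k\le n}(\log k)^a\Risk_k^*(\M)$. Then $A_n\ge c(\log n)^{(1-\delta)a}$, with $c$ depending on $\M$. Call $n$ a record if the maximum defining $A_n$ is attained at $k=n$. By Theorem~\ref{thm:oracle}, no large record lies in $\mathcal G$ if $C$ is twice the constant of that theorem.

If $n$ is not a record, then $A_n=A_{n-1}$. If $n\ge3$ is a record, then $\Risk_n^*\le\Risk_{n-1}^*$ gives
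\[
 \log A_n-\log A_{n-1}\le a\bigl(\log\log n-\log\log(n-1)\bigr)=\frac a{n\log n}+O(n^{-2}).
\]
The sum of $1/(n\log n)$ over the records up to $N$ is thus at least $(1-\delta)\log\log N-O(1)$. The sum over all $2\le n\le N$ is $\log\log N+O(1)$, which proves the claim.
\end{proof}

\subsection{Proofs of Section~\ref{sec:smooth}}

In this subsection, constants may depend on $\M$. For a polynomial on $\R^d$ with real or complex coefficients, put $\size(p)=\max\{\deg p,\log\|p\|_1\}$. Size is subadditive under products, and $\size(p+q)\le\max\{\size(p),\size(q)\}+\log2$. Rescaling coordinates by a fixed factor changes sizes by at most a constant factor.

\begin{lemma}\label{lem:digits}
Let $\Lambda,\Gamma>1$ and $\tau>0$. Suppose that real polynomials $w_{j,b}$, indexed by $j\ge0$ and by $b$ in a fixed finite set, satisfy $\size(w_{j,b})\le C\Lambda^j$ and $\sup_\M|w_{j,b}|\le2$. Suppose also that, for all $x,y\in\M$ and $j\ge0$,
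\begin{equation}\label{eq:separation}
 \max_{i\le j}\max_b|w_{i,b}(x)-w_{i,b}(y)|\le\tau\quad\Longrightarrow\quad|x-y|\le C\Gamma^{-j}.
\end{equation}
Put $\beta=\log\Gamma/\log\Lambda$. Then $\omega_K\le CK^{-\beta}$, and $\Risk_n(0,\M)\le C\ell_n^{-2\beta}$ for $n\ge16$.
\end{lemma}

\begin{proof}
Choose an integer $q$ with $\exp(-q\tau^2/32)\le\Gamma^{-3}$. For $0\le j\le M$, put $q_j=q(M-j+1)$ and $u_{j,b}=(w_{j,b}+2)/4$. Encode $x\in\M$ by an array $\mathbf N$ of independent variables $N_{j,b}\sim\operatorname{Bin}(q_j,u_{j,b}(x))$.

The probability of each value of $\mathbf N$ is a polynomial in $x$ of degree at most $\sum_{j,b}q_j\deg u_{j,b}$. By the binomial theorem, the coefficient norms of these polynomials sum to at most $\prod_{j,b}(\|u_{j,b}\|_1+\|1-u_{j,b}\|_1)^{q_j}$. Since $\sum_jq_j\Lambda^j\le C\Lambda^M$, these two quantities are at most $C_3\Lambda^M$ and $\exp(C_3\Lambda^M)$ for some $C_3$. For large $K$, let $M$ be maximal with $C_3\Lambda^M\le K$.

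Let $\nu,\nu'\in\Pc(\M)$ satisfy $\Delta_K(\nu,\nu')\le K^{-K}$. The laws of their codes differ by at most $(e/K)^K$ in total variation. We can therefore couple $(X,\mathbf N)$ and $(X',\mathbf N')$, with $X\sim\nu$ and $X'\sim\nu'$, so that $\mathbb P(\mathbf N\ne\mathbf N')\le(e/K)^K$.

Suppose that $\mathbf N=\mathbf N'$ and $|w_{j,b}(X)-w_{j,b}(X')|>\tau$. Then $|N_{j,b}/q_j-u_{j,b}(X)|>\tau/8$ or $|N'_{j,b}/q_j-u_{j,b}(X')|>\tau/8$. By Hoeffding's inequality, this has probability at most $4\exp(-q_j\tau^2/32)\le4\Gamma^{-3(M-j)}$. If $j$ is the first level at which such a discrepancy occurs, then \eqref{eq:separation} gives $|X-X'|\le C\Gamma^{-j}$. If none occurs, then $|X-X'|\le C\Gamma^{-M}$. Hence
\[
 \E|X-X'|^2\le C\Gamma^{-2M}+C\sum_{j=0}^M\Gamma^{-2j}\Gamma^{-3(M-j)}+4d(e/K)^K\le CK^{-2\beta}.
\]
This bounds $\omega_K$. Theorem~\ref{thm:comparison} with $a=\beta$ gives $\Omega_K\le CK^{-\beta}$, and \eqref{eq:upper} gives the risk bound.
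\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
The lower bounds follow from Proposition~\ref{prop:benchmarks}(ii) with $\gamma=m$. For the upper bounds we verify the size and separation hypotheses of Lemma~\ref{lem:digits}. These are preserved when the last $d-m$ coordinates are multiplied by $\kappa$, so we check them on the graph of $G$.

\medskip\noindent\textbf{Part (i).} We first treat $m=1$. Put $\eps_l=\eps2^{-l}$ and $\delta_l=8^d\eps_l$, where $\eps>0$ is so small that $\delta_0<1$ and $\prod_l(1+\delta_l)/(1-\delta_l)\le1.05$.

\emph{Step 1: the curve.}
We construct increasing $C^\infty$ diffeomorphisms $\psi_l$ of $[-1,1]$ with $|\psi_l'-1|\le\delta_l$ and
\begin{equation}\label{eq:psi}
 \psi_l^{-1}=\id+\eps_l(g_l-1),\qquad g_l=(\psi_{l+d-1}\circ T_2)\circ\dots\circ(\psi_{l+1}\circ T_2).
\end{equation}
Fix $M$, put $\psi_l=\id$ for $l>M$, and define $\psi_M,\dots,\psi_0$ in this order by \eqref{eq:psi}. At each step $g_l(\pm1)=1$ and $|g_l'|\le8^{d-1}$. Thus $\id+\eps_l(g_l-1)$ is a diffeomorphism of $[-1,1]$, and its inverse obeys the stated derivative bound.

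We have $\psi_l-\id=-\eps_l(g_l-1)\circ\psi_l$. By the chain rule, for each $k\ge1$ there is an increasing function $\Psi_k$, independent of $l$ and $M$, such that
\begin{equation}\label{eq:Ck}
 \|\psi_l-\id\|_{C^k}\le\eps_l\,\Psi_k\Bigl(\max_{l<j<l+d}\|\psi_j-\id\|_{C^k}\Bigr).
\end{equation}
Backward induction gives $\|\psi_l-\id\|_{C^k}\le1$ for all $l$ with $\eps_l\Psi_k(1)\le1$. Only finitely many $l$ remain, and for these \eqref{eq:Ck} gives bounds independent of $M$. By the Arzel\`a--Ascoli theorem and a diagonal argument, all $\psi_l$ converge in $C^\infty$ along a subsequence $M\to\infty$. The limits satisfy \eqref{eq:psi} for every $l$.

For $|x|\le1/10$, put $z_0=x$ and $z_{l+1}=\psi_l(T_2(z_l))$, and let $G(x)=(z_1,\dots,z_{d-1})$. Since $z_{l+d}=g_l(z_{l+1})$, equation \eqref{eq:psi} gives \eqref{eq:recursion}. That recursion expresses each $z_l$ as a polynomial in the coordinates $z_0,\dots,z_{d-1}$, with
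\[
 \size(z_{l+d})\le\max\{2\size(z_l),\size(z_{l+1})\}+C(l+1).
\]
The running maximum of $2^{-l/d}\size(z_l)$ therefore has summable increments. Hence $\size(z_l)\le C2^{l/d}$.

\emph{Step 2: phases.}
Define $\widetilde\psi_l(\phi)=\arccos\psi_l(\cos\phi)$ on $[0,\pi]$. Extend it to an odd function on $\R$ with $\widetilde\psi_l(\phi+2\pi)=\widetilde\psi_l(\phi)+2\pi$. Since $\psi_l$ fixes $\pm1$, both ratios $(1\pm\psi_l(z))/(1\pm z)$ lie in $[1-\delta_l,1+\delta_l]$. For $\phi\notin\pi\mathbb Z$, it follows that
\[
 \frac{\sin\widetilde\psi_l(\phi)}{\sin\phi}\in[1-\delta_l,1+\delta_l],\qquad
 \widetilde\psi_l'(\phi)=\frac{\psi_l'(\cos\phi)\sin\phi}{\sin\widetilde\psi_l(\phi)}\in\Bigl[\frac{1-\delta_l}{1+\delta_l},\frac{1+\delta_l}{1-\delta_l}\Bigr].
\]
Put $\phi_0=\arccos x$ and $\phi_{l+1}=\widetilde\psi_l(2\phi_l)$, so that $z_l=\cos\phi_l$. We have $\sin\phi_0\ge0.99$ and $\sin2\phi_i=2z_i\sin\phi_i$. Hence $\sin\phi_l$ equals $\prod_{i<l}2z_i$ times a factor in $[0.94,1.05]$. The polynomial
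\[
 w_l=z_l+\mathrm i\prod_{i<l}2z_i
\]
thus satisfies $|w_l-e^{\mathrm i\phi_l}|\le1/10$ on the curve, and $\size(w_l)\le C2^{l/d}$.

\emph{Step 3: separation.}
Take two points of the curve, with parameters $x$ and $x'$, and let $D_l=|\phi_l(x)-\phi_l(x')|$. Then
\[
 |x-x'|\le D_0<1,\qquad D_{l+1}\le3D_l,\qquad D_l\ge2^{l-1}D_0 .
\]
If $|x-x'|\ge2^{1-j}$, the first $l$ with $D_l\ge1$ satisfies $l\le j$ and $D_l\le3$. At this level the two values of $w_l$ differ by at least $2\sin(1/2)-1/5>1/2$. Since $G$ is Lipschitz, the real and imaginary parts of the $w_l$ satisfy \eqref{eq:separation} with $\tau=1/4$ and $\Gamma=2$. Lemma~\ref{lem:digits} applies with $\Lambda=2^{1/d}$, and gives $\beta=d$.

If $m$ divides $d$, take the product of $m$ copies of the curve constructed in $\R^{d/m}$, and use the polynomials of all factors. Up to the order of the coordinates, this product is a graph over a cube. Now $\Gamma=2$ and $\Lambda=2^{m/d}$, so $\beta=d/m$.

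\medskip\noindent\textbf{Part (ii).} Put $r=d-m$. Fix an integer $D\ge3$ so large that $\vartheta=(6D)^{1/d}$ satisfies
\[
 \vartheta^r\le D\qquad\text{and}\qquad\frac{\log(D-1)}{m\log\vartheta}>b .
\]

\emph{Step 1: a stable polynomial form of $w\mapsto w^D$.}
For $w\in\mathbb C$ and $z\in\R$, define
\[
 \Phi(w,z)=\tfrac12\,y\,(3-|y|^2),\qquad\text{where }y=T_D(z)+\mathrm i\,\im(w)\,T_D'(z)/D .
\]
If $|w|=1$ and $z=\re w$, then $\Phi(w,z)=y=w^D$. We apply $\Phi$ to vectors coordinatewise, and use maximum norms for the rest of the proof. For small $\delta>0$, let
\[
 \mathcal A=\{W\in\mathbb C^m:\bigl||W_a|-1\bigr|<\delta\text{ for all }a\},\qquad
 \mathcal B=\{(W,Z)\in\mathcal A\times\R^m:\|Z-\re W\|\le\delta\}.
\]
On $\mathcal B$ we have $|y|=1+O(\delta)$ in each coordinate. The function $\rho\mapsto\rho(3-\rho^2)/2$ has derivative zero at $\rho=1$. So the moduli of the coordinates of $\Phi$ are $1+O(\delta^2)$, and their gradients are $O(\delta)$. The implied constants depend only on $D$ and $d$. In particular, $\Phi$ maps $\mathcal B$ into a compact subset of $\mathcal A$.

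\emph{Step 2: the manifold.}
Put $\eps_j=\eps2^{-j}$, with $\eps$ small in terms of $\delta$. We construct smooth maps $\zeta_j:\mathcal A\to\R^m$ with $\|\zeta_j-\re\|_{C^1}\le\delta$. Suppose that $\zeta_{j+1},\dots,\zeta_{j+d}$ are given. Starting from any $(W^j,Z^j)\in\mathcal B$, iterate
\begin{equation}\label{eq:orbit}
 W^{i+1}=\Phi(W^i,Z^i),\qquad Z^{i+1}=\zeta_{i+1}(W^{i+1}).
\end{equation}
Concatenate $Z^j,\dots,Z^{j+d}$, and let $g_j(W^j,Z^j)\in\R^m$ consist of the entries in positions $r+1,\dots,r+m$. The $C^1$ norm of $g_j$ is bounded in terms of $D$ and $d$. By the contraction principle and the implicit function theorem, the equation
\begin{equation}\label{eq:zeta}
 \zeta_j(W)=\re W+\eps_j\,g_j(W,\zeta_j(W))
\end{equation}
has a smooth solution with $\|\zeta_j-\re\|_{C^1}\le C\eps_j\le\delta$. Differentiating \eqref{eq:zeta} repeatedly bounds $\|\zeta_j-\re\|_{C^k}$ by $\eps_j$ times an increasing function of $\max_{j<i\le j+d}\|\zeta_i-\re\|_{C^k}$. This is the analogue of \eqref{eq:Ck}. Start with $\zeta_j=\re$ for $j>M$ and let $M\to\infty$ as in Part~(i). We obtain $C^\infty$ maps that satisfy \eqref{eq:zeta} for all $j$.

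Let $p$ be a Taylor polynomial of $\theta\mapsto e^{\mathrm i\theta}$ of large fixed degree. For $x\in[-1/2,1/2]^m$, put $W^0=(p(x_a))_a\in\mathcal A$ and $Z^0=\zeta_0(W^0)$, and continue by \eqref{eq:orbit}. List the coordinates of $W^0,W^1,\dots$ consecutively as $w_0,w_1,\dots$, and those of $Z^0,Z^1,\dots$ as $z_0,z_1,\dots$. Define $G(x)=(z_0,\dots,z_{r-1})$, which is smooth and takes values in $[-2,2]^r$. By \eqref{eq:orbit} and \eqref{eq:zeta},
\[
 z_{l+r}=\frac{z_l-\re w_l}{\eps_{\lfloor l/m\rfloor}},\qquad w_{l+m}=\Phi(w_l,z_l),\qquad l\ge0 .
\]
These recursions express all $z_l$ and $w_l$ as polynomials in the coordinates $(x,z_0,\dots,z_{r-1})$, with
\begin{align*}
 \size(z_{l+r})&\le\max\{\size(z_l),\size(w_l)\}+C(l+1),\\
 \size(w_{l+m})&\le3D\size(z_l)+3\size(w_l)+C .
\end{align*}
Since $3D+3\vartheta^r\le\vartheta^{m+r}$, the running maximum of the numbers $\vartheta^{-l}\size(z_l)$ and $\vartheta^{-l-r}\size(w_l)$ has summable increments. The coordinates of $W^j$ therefore have size at most $C\vartheta^{mj}$.

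\emph{Step 3: separation.}
Write $W_a=\rho_ae^{\mathrm i\phi_a}$. Lift the map $W\mapsto\Phi(W,\zeta_j(W))$ to a map $(\rho,\phi)\mapsto(\rho^+,\phi^+)$ on the convex set $(1-\delta,1+\delta)^m\times\R^m$. By Step~1 and the $C^1$ bound on $\zeta_j$, uniformly in $j$,
\[
 \partial_{(\rho,\phi)}\rho^+=O(\delta),\qquad\partial_\rho\phi^+=O(1),\qquad\partial_\phi\phi^+=D\,I_m+O(\delta).
\]
Consider two points whose differences satisfy $\|\Delta\rho\|\le\sqrt\delta\,\|\Delta\phi\|$. Integrating along the segment between them shows, for small $\delta$, that
\[
 (D-1)\|\Delta\phi\|\le\|\Delta\phi^+\|\le(D+1)\|\Delta\phi\|,\qquad\|\Delta\rho^+\|\le\sqrt\delta\,\|\Delta\phi^+\| .
\]
Now take two parameters $x,x'$, and let $D_j$ be the norm of the difference of their lifted phases at level $j$. If the degree of $p$ is large enough, then $p$ is so close to $e^{\mathrm i\theta}$ in $C^1$ that the condition on $\Delta\rho$ holds at level $0$, and $\|x-x'\|/2\le D_0\le2$. The condition then holds at all levels.

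If $\|x-x'\|\ge(D-1)^{-j}$, then $D_j\ge1/2\ge2/(D+1)$. The first $i$ with $D_i\ge2/(D+1)$ satisfies $i\le j$ and $D_i\le2$. At this level some coordinate of $W^i$ takes two values at distance at least $\sin(1/(D+1))$. Thus the real and imaginary parts of the coordinates of the $W^j$ satisfy \eqref{eq:separation} with $\Gamma=D-1$ and $\tau=\frac12\sin(1/(D+1))$. Lemma~\ref{lem:digits} applies with $\Lambda=\vartheta^m$, and gives $\beta>b$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Baldan et~al.(2025)]{baldan}
G.~Baldan, Q.~Liu, A.~Guardone and N.~Thuerey. Physics vs distributions: Pareto optimal flow matching with physics constraints. arXiv:2506.08604, 2025.

\bibitem[Bastek et~al.(2025)]{bastek}
J.-H.~Bastek, W.~Sun and D.~M.~Kochmann. Physics-informed diffusion models. \emph{ICLR}, 2025.

\bibitem[Bien et~al.(2026)]{bien}
T.~Bien, S.~Darouich, L.~Pastor-P\'erez, V.~Tong, L.~Mualem and M.~Niepert. Characterizing and mitigating distributional bias in physics-informed generative models. arXiv:2610.16582, 2026.

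\bibitem[Capitao-Miniconi et~al.(2023)]{capitao}
J.~Capitao-Miniconi, \'E.~Gassiat and L.~Leh\'ericy. Support and distribution inference from noisy data. arXiv:2304.09452, 2023.

\bibitem[Daras et~al.(2024)]{daras}
G.~Daras, A.~G.~Dimakis and C.~Daskalakis. Consistent diffusion meets Tweedie: training exact ambient diffusion models with noisy data. \emph{ICML}, 2024.

\bibitem[de~Castro and Gamboa(2012)]{decastro}
Y.~de~Castro and F.~Gamboa. Exact reconstruction using Beurling minimal extrapolation. \emph{J. Math. Anal. Appl.} 395, 2012.

\bibitem[Dedecker and Michel(2013)]{dedecker}
J.~Dedecker and B.~Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. \emph{J. Multivariate Anal.} 122, 2013.

\bibitem[DeVore and Lorentz(1993)]{devore}
R.~A.~DeVore and G.~G.~Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem[Diederich and Forn{\ae}ss(1982)]{diederich}
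K.~Diederich and J.~E.~Forn{\ae}ss. A smooth curve in $\mathbb C^2$ which is not a pluripolar set. \emph{Duke Math. J.} 49, 1982.

\bibitem[Figalli and Gigli(2010)]{figalli}
A.~Figalli and N.~Gigli. A new transportation distance between non-negative measures, with applications to gradients flows with Dirichlet boundary conditions. \emph{J. Math. Pures Appl.} 94, 2010.

\bibitem[Genovese et~al.(2012)]{genovese}
C.~R.~Genovese, M.~Perone-Pacifico, I.~Verdinelli and L.~Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. \emph{Ann. Statist.} 40, 2012.

\bibitem[Goldfeld et~al.(2020)]{goldfeld}
Z.~Goldfeld, K.~Greenewald, J.~Niles-Weed and Y.~Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. \emph{IEEE Trans. Inform. Theory} 66, 2020.

\bibitem[Hirsch et~al.(1977)]{hps}
M.~W.~Hirsch, C.~C.~Pugh and M.~Shub. \emph{Invariant Manifolds}. Lecture Notes in Mathematics 583, Springer, 1977.

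\bibitem[Kunkel et~al.(2026)]{kgl}
L.~Kunkel, A.~Gonz\'alez-Sanz and S.~Langer. When do explicit penalties improve flow matching? arXiv:2610.15689, 2026.

\bibitem[Lipman et~al.(2023)]{lipman}
Y.~Lipman, R.~T.~Q.~Chen, H.~Ben-Hamu, M.~Nickel and M.~Le. Flow matching for generative modeling. \emph{ICLR}, 2023.

\bibitem[Lu et~al.(2025)]{lu}
H.~Lu, Q.~Wu and Y.~Yu. Stochastic forward-backward deconvolution: training diffusion models with finite noisy datasets. \emph{ICML}, 2025.

\bibitem[Rigollet and Weed(2019)]{rigollet}
P.~Rigollet and J.~Weed. Uncoupled isotonic regression via minimum Wasserstein deconvolution. \emph{Inf. Inference} 8, 2019.

\bibitem[Soloff et~al.(2021)]{soloff}
J.~A.~Soloff, A.~Guntuboyina and B.~Sen. Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. arXiv:2109.03466, 2021.

\bibitem[Wu and Yang(2020)]{wuyang}
Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 2020.

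\bibitem[Zhang and Volgushev(2026)]{zhang}
Y.~Zhang and S.~Volgushev. Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087, 2026.

\end{thebibliography}
\end{document}
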